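# Aliasing Asymptotically Triples the Matrix Multiplication Capacity of Dihedral Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group-theoretic partial matrix multiplication allows index sets that violate the triple product property, at the price of setting some input entries to zero. We ask whether this lets a given finite group compute more than any of its triples with that property can. It does. As $n\to\infty$, the largest partial product in the dihedral group of order $2n$ has $(8-o(1))n$ terms, while the largest full product has $(8/3-o(1))n$. Hence every sufficiently large dihedral group proves $\omega<3$ by partial multiplication, although none does so by a single full multiplication.

The main tool applies to every fixed finite group $H$. For abelian $A$ with $|A|\to\infty$, the largest partial product in $H\times A$ has $(\mu(H)-o(1))|A|$ terms, where $\mu(H)$ is the length of the longest list of quadruples in $H$ such that $a_ib_jc_id_j=1$ exactly when $i=j$. We compute $\mu$ exactly for groups with an abelian subgroup of index two and for extraspecial 2-groups.

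# 1 Introduction

The exponent of matrix multiplication, $\omega$, is the infimum of the numbers $w$ for which two complex $n\times n$ matrices can be multiplied in $O(n^w)$ arithmetic operations. Strassen [12] discovered in 1969 that $\omega<3$. Coppersmith and Winograd [5] reached $2.38$, and a recent preprint [10] proves $\omega\le 9/4$.

Cohn and Umans [4] proposed bounding $\omega$ by embedding a matrix product in the algebra of a finite group $G$. The embedding uses three subsets with the triple product property. The largest product of their sizes is the capacity $\beta(G)$. It yields $\omega<3$ exactly when it exceeds the sum of the cubes of the character degrees, and Cohn, Kleinberg, Szegedy and Umans [3] found the first groups in which this happens.

Bowen, Chen, Orem and van Schaardenburg [2] dropped the triple product property. They called the resulting wrong terms *aliasing* and removed them by zeroing input entries. Write $\varphi(G)$ for the largest number of terms in a partial product obtained this way. They showed that $\varphi(G)$ may replace $\beta(G)$ in the bound on $\omega$, and they slightly improved one triple from [3].

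Improving one triple does not show that aliasing was needed, since the same group might contain a better triple. We therefore ask: *how much can a given group compute with aliasing, compared with the best it can do without?* The capacity $\beta$ has been studied by computation and by coset arguments [7, 8, 9], but we know of no earlier proof that $\varphi(G)>\beta(G)$ for any group.

In this paper we answer the question asymptotically for the dihedral groups, which supply the running example of [2]. Theorem 4.2 states that
$$\frac{\beta(D_{2n})}{|D_{2n}|}\longrightarrow\frac43,\qquad\frac{\varphi(D_{2n})}{|D_{2n}|}\longrightarrow 4\qquad(n\to\infty).$$
The second limit is the new one. On this scale the sum of the cubes tends to $2$, so aliasing decides whether a large dihedral group says anything about $\omega$.

The proof rests on a description of $\varphi$ that involves no choice of zeroed entries. We define a matching number $\mu(H)$, and Theorem 2.9 states that for each fixed finite group $H$,
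$$\frac{\varphi(H\times A)}{|A|}\longrightarrow\mu(H)\qquad(A\text{ abelian},\ |A|\to\infty).$$
We then evaluate $\mu$ in several families, which gives further separations. For example, the groups $G=Q_8\times C_2^k$ have $\beta(G)=|G|$, just as abelian groups do, yet $\varphi(G)/|G|\to2$ as $k\to\infty$.

All the gaps we prove are constant factors, and the resulting numerical bounds on $\omega$ are far from the record.

# 2 Full and Partial Capacity

This section defines the two capacities and relates the partial one to a matching problem. Groups are finite unless stated otherwise. We write $G'$ for the commutator subgroup, and $\Sigma_w(G)=\sum_\chi\chi(1)^w$, where $\chi$ runs over the irreducible characters.

## 2.1 Two Capacities: Triples and Patterns

**Definition 2.1.** For $X\subseteq G$, let $Q(X)=\{xy^{-1}:x,y\in X\}$. Subsets $S,T,U$ have the *triple product property* [4] if $q_1q_2q_3=1$, with $q_1\in Q(S)$, $q_2\in Q(T)$ and $q_3\in Q(U)$, forces $q_1=q_2=q_3=1$. The *full capacity* $\beta(G)$ is the maximum of $|S||T||U|$ over such triples.

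The property survives permuting the three sets [4, Lemma 2.1]. It also survives passing to subsets and translating any of the sets on the right.

**Definition 2.2.** A *pattern* in $G$ consists of sets $S,T,U\subseteq G$, $L\subseteq S\times T$ and $R\subseteq T\times U$. It is *correct* if, for all $(s,t)\in L$, $(t',u')\in R$, $s'\in S$ and $u\in U$, the equation
$$s^{-1}t\,t'^{-1}u'\,u^{-1}s'=1\tag{1}$$
forces $s=s'$, $t=t'$ and $u=u'$. A *term* is a triple $(s,t,u)$ with $(s,t)\in L$ and $(t,u)\in R$. The *partial capacity* $\varphi(G)$ is the largest number of terms in a correct pattern.

Here $L$ and $R$ are the input entries that have not been zeroed. In the language of [2], a pattern is correct when the complements $I,J$ of $L,R$ cover the aliasing set, and its number of terms is $f(I,J)$.

A pattern with no zeroed entries is correct exactly when $S,T,U$ have the triple product property, so $\beta(G)\le\varphi(G)$. We will often use the fact that, given (1), any two of the equalities $s=s'$, $t=t'$, $u=u'$ imply the third.

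**Theorem 2.3** ([2, Theorem 2.12], building on [4, 11])**.** *Every group satisfies $\varphi(G)^{\omega/3}\le\Sigma_\omega(G)$.*

A correct pattern therefore excludes $\omega=3$ exactly when it has more than $\Sigma_3(G)$ terms. As in [3], we then say that it *beats the sum of the cubes*.

## 2.2 Partial Capacity: Interleaved Matchings

**Definition 2.4.** An *interleaved matching* in $G$, or simply a *matching*, is a list of quadruples $(a_i,b_i,c_i,d_i)\in G^4$ such that
$$a_ib_jc_id_j=1\iff i=j.$$
The *matching number* $\mu(G)$ is the greatest length of such a list.

Thus $\mu(G)$ is the size of the largest identity submatrix in the problem of deciding whether $abcd=1$, when one party holds $(a,c)$ and another holds $(b,d)$. The communication complexity of such products was studied by Gowers and Viola [6].

**Example 2.5.** In the quaternion group $Q_8$, take the quadruples $(wg,\,g,\,g,\,gw^{-1})$ with $g,w\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. Interleaving two of them gives $w(gg')^2w'^{-1}$. The square is $1$ if $g=g'$ and $-1$ otherwise, so the product is $1$ exactly when $g=g'$ and $w=w'$. Hence $\mu(Q_8)\ge16$, whereas $\Sigma_3(Q_8)=12$.

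**Lemma 2.6.** *The terms $(s,t,u)$ of a correct pattern give a matching $(s^{-1}t,\ t^{-1}u,\ u^{-1},\ s)$. In particular, $\varphi(G)\le\mu(G)$.*

*Proof.* Interleaving the quadruples of $(s,t,u)$ and $(s',t',u')$ gives the left side of (1). ∎

A matching only controls those instances of (1) that come from two terms. Correctness asks for more, because $s'$ and $u$ are unrestricted. The next theorem removes the remaining instances by marking each quadruple with a set of coordinates. The use of incomparable supports comes from [3, Proposition 4.5].

**Theorem 2.7.** *Let $G=(N_1\times\dots\times N_{2r})\rtimes H$, where each $N_p$ is nontrivial and normal in $G$. If $\mu(H)\le\binom r{\lfloor r/2\rfloor}$, then*
$$\varphi(G)\ge\mu(H)\prod_{p=1}^{2r}(|N_p|-1).$$

*Proof.* For $g=n_1\cdots n_{2r}h$, put $\pi(g)=h$ and $\pi_p(g)=n_ph$. These maps are homomorphisms. The *support* of $g$ is the set of $p$ with $\pi_p(g)\ne\pi(g)$, and it equals the support of $g^{-1}$. We need one observation.

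$(*)$ *If a product equals $1$, then no $p$ lies in the support of exactly one factor.*

Otherwise, applying $\pi$ and $\pi_p$ would give two products equal to $1$ that differ in exactly one factor.

Take a matching of length $\mu(H)$ in $H$, and set $s_i=d_i$, $t_i=d_ia_i$ and $u_i=c_i^{-1}$. Then $s_i^{-1}t_i=a_i$ and $t_i^{-1}u_i=b_i$. Choose distinct sets $P_i\subseteq\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$, and let $P_i'=\{p+r:p\in P_i\}$. Define:

- $S_i$, the elements of $\pi^{-1}(s_i)$ with support $P_i$;
- $U_i$, the elements of $\pi^{-1}(u_i)$ with support $P_i'$;
- $T_i$, the elements of $\pi^{-1}(t_i)$ whose support is the complement of $P_i\cup P_i'$.

Let $S,T,U$ be the respective unions, which are disjoint unions, and put
$$L=\bigcup_iS_i\times T_i,\qquad R=\bigcup_iT_i\times U_i.$$
For each $i$ we have $|S_i||T_i||U_i|=\prod_p(|N_p|-1)$, so the number of terms is as claimed.

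To check correctness, suppose that (1) holds with
$$s\in S_i,\quad t\in T_i,\qquad t'\in T_j,\quad u'\in U_j,\qquad s'\in S_k,\qquad u\in U_l.$$
If $k\ne j$, pick $p\in P_j\setminus P_k$. It lies in the support of exactly one of $s,t$, and of none of $t',u',u,s'$. This contradicts $(*)$.

If $l\ne i$, pick $p\in P_i'\setminus P_l'$. It lies in the support of exactly one of $t',u'$, and of none of $s,t,u,s'$. This again contradicts $(*)$.

So $k=j$ and $l=i$. Applying $\pi$ to (1) now gives $a_ib_jc_id_j=1$, whence $i=j$.

Finally, fix $p$. Only one of the pairs $(s,s')$, $(t,t')$, $(u,u')$ has $p$ in its support. The other two pairs agree under $\pi_p$, and by (1) so does the third. Since this holds for every $p$, we have $s=s'$, $t=t'$ and $u=u'$. ∎

Theorem 2.7 needs many direct factors. The following lemma transfers its conclusion to cyclic groups of any large order.

**Lemma 2.8.** *Let $H$ act on $\mathbb Z$ through a homomorphism $H\to\{\pm1\}$, and put $G_n=(\mathbb Z/n\mathbb Z)\rtimes H$. For $n>3m$,*
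$$\varphi(G_n)\ge(n/m-3)\,\varphi(G_m),\qquad\beta(G_n)\ge(n/m-3)\,\beta(G_m).$$

*Proof.* In the infinite group $\mathbb Z\rtimes H$, call $|z|$ the norm of $(z,h)$. The norm is subadditive and is unchanged by inversion.

Take a correct pattern in $G_m$. Replace each element of $S$ and $U$ by one lift of norm at most $m/2$. Replace each element of $T$ by all its lifts of norm less than $n/2-m$, of which there are at least $n/m-3$. Let the new $L$ and $R$ be the preimages of the old ones. All chosen lifts have norm less than $n/2$, so they remain distinct in $G_n$.

The left side of (1) has norm less than $4(m/2)+2(n/2-m)=n$. If it is trivial in $G_n$, it is therefore trivial in $\mathbb Z\rtimes H$, and hence in $G_m$. Correctness in $G_m$ gives $s=s'$ and $u=u'$, since these elements have only one chosen lift. Then $t=t'$ follows from (1).

We obtain a correct pattern in $G_n$ with at least $n/m-3$ times as many terms. If the original pattern has no zeroed entries, neither does the new one. ∎

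**Theorem 2.9.** *Fix a group $H$. Every abelian group $A$ satisfies $\varphi(H\times A)\le\mu(H)|A|$, and*
$$\varphi(H\times A)/|A|\to\mu(H)\quad\text{as }|A|\to\infty.$$
*Consequently, a correct pattern in some $H\times A$ beats the sum of the cubes if and only if $\mu(H)>\Sigma_3(H)$. In that case every sufficiently large $A$ works.*

*Proof.* Partition a matching in $H\times A$ according to the $A$-component of $a_ic_i$. The $A$-component of $b_id_i$ is its inverse. Within one part, every $a_ib_jc_id_j$ has trivial $A$-component, so the $H$-components form a matching. The upper bound follows from Lemma 2.6.

For the limit, fix $0<\varepsilon<1$. Choose $r$ with $\binom r{\lfloor r/2\rfloor}\ge\mu(H)$, and an integer $M\ge2$ with $(1-1/M)^{2r}\ge1-\varepsilon$. If $A$ is a product of $2r$ groups of order at least $M$, Theorem 2.7 gives
$$\varphi(H\times A)\ge(1-\varepsilon)\mu(H)|A|.$$
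In particular this holds for $A=C_m$, where $m$ is a fixed product of $2r$ distinct primes, each at least $M$.

Now write an arbitrary $A$ as a product of nontrivial cyclic groups. If there are at least $2rM$ factors, we can collect them into $2r$ groups of order at least $M$. Otherwise, once $|A|$ is large, we have $A=C_n\times A_0$ with $n>3m/\varepsilon$. Lemma 2.8 with the trivial action then gives
$$\varphi(H\times C_n)\ge(1-\varepsilon)^2\mu(H)\,n.$$
Replacing $T$ by $T\times A_0$, and $L,R$ by their preimages, multiplies the number of terms by $|A_0|$. The pattern stays correct, because (1) still forces $s=s'$ and $u=u'$. This proves the limit.

The last assertion follows from $\Sigma_3(H\times A)=\Sigma_3(H)|A|$. ∎

**Example 2.10.** Apply the construction of Theorem 2.7 to the matching in Example 2.5, with $r=6$ and every $N_p=C_2^8$. It gives a correct pattern with $16\cdot255^{12}$ terms in $Q_8\times C_2^{96}$. By Theorem 2.3,
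$$(16\cdot255^{12})^{\omega/3}\le256^{12}(4+2^\omega),$$
and so $\omega<2.99$.

*Remark*: The triples $(S_i,T_i,U_i)$ in Theorem 2.7 have the simultaneous triple product property of [3]. Correctness is a stronger requirement, since the outputs off the diagonal blocks must also be right. Simultaneous constructions already prove $\omega<3$ in abelian groups, whereas Theorem 2.9 with $H=1$ shows that $\varphi(A)=|A|$.

# 3 Computing the Matching Number

In this section $A$ is an abelian normal subgroup of $G$ with quotient $K$ of order $v$. We write $A$ additively, let $K$ act on it by conjugation, and fix a representative $\hat k\in G$ for each $k\in K$.

A *type* is a quadruple $\kappa=(k_1,k_2,k_3,k_4)\in K^4$ with product $1$. Its *row* is $(k_1,k_3)$ and its *column* is $(k_2,k_4)$. There are $v^3$ types. A row contains one type for each value of $k_2$, and a column contains one for each value of $k_1$.

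Let $(a,b,c,d)=(\alpha_1\hat k_1,\alpha_2\hat k_2,\alpha_3\hat k_3,\alpha_4\hat k_4)$ have type $\kappa$, with each $\alpha_i\in A$. Put $e_\kappa=\hat k_1\hat k_2\hat k_3\hat k_4\in A$. Then
$$abcd=x_\kappa(a,c)-y_\kappa(b,d),\tag{2}$$
where
$$x_\kappa(a,c)=\alpha_1+k_1k_2\alpha_3,\qquad y_\kappa(b,d)=-k_1\alpha_2-k_4^{-1}\alpha_4-e_\kappa.$$
For another type $\lambda=(l_1,l_2,l_3,l_4)$, we have
$$x_\lambda-x_\kappa=k_1(l_2-k_2)\alpha_3\qquad\text{if }\lambda\text{ is in the row of }\kappa,\tag{3}$$
$$y_\lambda-y_\kappa=(k_1-l_1)\alpha_2+e_\kappa-e_\lambda\qquad\text{if }\lambda\text{ is in the column of }\kappa.\tag{4}$$
Whatever $\alpha_2$ and $\alpha_3$ are, we can give $x_\kappa$ and $y_\kappa$ any values by choosing $\alpha_1$ and $\alpha_4$.

## 3.1 A Random Construction for Any Index

**Theorem 3.1.** *We have $\mu(G)\le v^2|G|$. If $v\ge2$ and the centralizer in $A$ of every $g\notin A$ has index at least $\ell$ in $A$, then*
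$$\mu(G)\ge\bigl(1-(2v+2)\ell^{-1/v}\bigr)\,v^2|G|.$$

*Proof.* By (2), the quadruples of type $\kappa$ in a matching have distinct values of $x_\kappa$. Hence $\mu(G)\le v^3|A|=v^2|G|$.

For the lower bound, put $\varepsilon=\ell^{-1/v}$. We may assume $\varepsilon<1/2$. Color each pair $(\kappa,z)$, with $\kappa$ a type and $z\in A$, independently: red with probability $\varepsilon$, blue with probability $\varepsilon$, and white otherwise.

Call $(\kappa,z)$ *good* if it is white and some quadruple of type $\kappa$ satisfies these conditions:

1. $x_\kappa=y_\kappa=z$;
2. $(\lambda,x_\lambda)$ is red for every other type $\lambda$ in the row of $\kappa$;
3. $(\lambda,y_\lambda)$ is blue for every other type $\lambda$ in the column of $\kappa$.

Choose one such quadruple for each good pair. Each has product $1$. Suppose that $a_ib_jc_id_j=1$. The images of these four factors in $K$ form a type $\lambda$, and $x_\lambda(a_i,c_i)=y_\lambda(b_j,d_j)$. Call this common value $z$. The pair $(\lambda,z)$ is either red or the good pair of $i$. It is also either blue or the good pair of $j$. So it is the good pair of both, and $i=j$. The chosen quadruples therefore form a matching.

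It remains to count good pairs. Let $W\subseteq A$ be the union of the fixed subgroups of the nonidentity elements of $K$, so that $|W|\le v|A|/\ell$. Take a maximal set $\Gamma\subseteq A$ in which no two distinct elements differ by a member of $W$. Then $\Gamma+W=A$, so $|\Gamma|\ge\ell/v$. For distinct $k,l\in K$, the map $l-k$ is injective on $\Gamma$.

Fix $(\kappa,z)$, and try each $\alpha_3\in\Gamma$ while keeping $x_\kappa=z$. By (3), these trials inspect disjoint sets of $v-1$ pairs. The probability that condition 2 fails in every trial is at most
$$\exp(-\varepsilon^{v-1}\ell/v)=\exp\bigl(-1/(v\varepsilon)\bigr)\le v\varepsilon.$$
By (4), the same bound holds for condition 3 when we try each $\alpha_2\in\Gamma$. Thus $(\kappa,z)$ is good with probability at least $1-(2v+2)\varepsilon$. Some coloring has at least the expected number of good pairs. ∎

## 3.2 The Exact Value for Index Two

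In any group, define the *fiber* of a quadruple with product $1$ to be the image $w$ of $ac$ in $G/G'$. Then $bd$ has image $w^{-1}$. If quadruples $i$ and $j$ have different fibers, then $a_ib_jc_id_j\notin G'$. A longest matching can therefore be chosen in each fiber separately.

**Theorem 3.2.** *Let $G$ be nonabelian with an abelian subgroup $A$ of index two, and put $h=|G'|$. Then*
$$\mu(G)=\max\{2,\ 4-8/h\}\cdot|G|.$$

*Proof.* Write $K=\{1,\iota\}$, so that $G'=(1-\iota)A$. Fix a fiber $w$. It determines $k_1k_3$ and $k_2k_4$, which leaves four types arranged in two rows and two columns. Each type has one *neighbor* in its row and one in its column.

Modulo $G'$ we have $x_\kappa\equiv\alpha_1+\alpha_3$. So $ac$ has image $w$ exactly when $x_\kappa(a,c)$ lies in a certain coset $X_\kappa$ of $G'$ in $A$. By (2), $bd$ has image $w^{-1}$ exactly when $y_\kappa(b,d)\in X_\kappa$.

A quadruple of type $\kappa$ in this fiber thus has three symbols:

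- its *own symbol* $x_\kappa=y_\kappa\in X_\kappa$;
- its *row symbol* $x_\lambda\in X_\lambda$, where $\lambda$ is the row neighbor;
- its *column symbol* $y_{\lambda'}\in X_{\lambda'}$, where $\lambda'$ is the column neighbor.

The right sides of (3) and (4) run over whole cosets of $G'$ as $\alpha_3$ and $\alpha_2$ vary. Hence the three symbols can be prescribed independently.

By (2), a list of such quadruples is a matching exactly when two conditions hold for each $\kappa$. First, the own symbols of the quadruples of type $\kappa$ are distinct. Second, the following three subsets of $X_\kappa$ are pairwise disjoint: those own symbols, the row symbols coming from the row neighbor, and the column symbols coming from the column neighbor.

Let $n_\kappa$ count the quadruples of type $\kappa$, and call $\kappa$ *occupied* if $n_\kappa>0$. The conditions imply
$$n_\kappa\le h-\#\{\text{occupied neighbors of }\kappa\}.$$
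Conversely, any counts satisfying these four inequalities can be realized, by giving all quadruples of a type the same row symbol and the same column symbol.

With at most two occupied types the total is at most $2h$. Two diagonally opposite types attain this, since $h\ge2$. With four occupied types the total is at most $4h-8$, which is attained when $h\ge3$. With three it is at most $3h-4$, the mean of the previous two values. Each of the $|G|/h$ fibers therefore contributes $\max\{2h,4h-8\}$. ∎

**Corollary 3.3.** *Let $G$ be nonabelian with an abelian subgroup of index two. For every sufficiently large abelian group $B$, some correct pattern in $G\times B$ beats the sum of the cubes.*

*Proof.* The group $G$ has $|G|/h$ linear characters, and its other irreducible characters have degree two. Hence $\Sigma_3(G)=(2-1/h)|G|<\mu(G)$. Apply Theorem 2.9. ∎

*Remark*: The improvement in [2, §4] takes place in $C_n^3\wr S_2$ and starts from a triple with $8n^3(n-1)^3$ terms. For $n\ge2$, Theorem 3.2 bounds every correct pattern in that group by $8n^6-16n^3$ terms. Aliasing can therefore gain only a factor of $1+O(1/n)$ there.

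# 4 Improving on Every Dihedral Triple through Aliasing

We now compare the two capacities in the dihedral groups, and then in a wider family of semidirect products.

## 4.1 The Limit of the Triple Product Property

Hedtke and Murthy [7] conjectured the following bound for a class of groups that includes the dihedral groups. Murthy [8] proves it for triples of subgroups, and reports a privately communicated proof for arbitrary subsets of dihedral groups. We claim no priority for it. The proof below uses a rearrangement like the one in [8, Lemma 3.3].

**Theorem 4.1.** *Suppose that $G$ has an abelian subgroup $A$ of index two, and that every element outside $A$ acts on $A$ by inversion. Then $\beta(G)\le\frac43|G|$.*

*Proof.* Let $S,T,U$ have the triple product property. Put $S_0=S\cap A$ and $S_1=S\setminus A$, and split $T$ and $U$ in the same way. We claim that
$$|S_1||T_0||U_0|+|S_0||T_1||U_0|+|S_0||T_0||U_1|\le|A|.\tag{5}$$
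Send each triple counted on the left to the product of its entries, with the entry outside $A$ written first. The product lies in $G\setminus A$, so it suffices to show that this map is injective. By symmetry there are two cases.

Suppose that $stu=s't'u'$, with $s,s'\in S_1$ and the other entries in $A$. Then $s(tt'^{-1})(uu'^{-1})s'^{-1}=1$. Since $s$ inverts $A$, this becomes
$$(t't^{-1})(u'u^{-1})(ss'^{-1})=1,$$
and the two triples coincide.

Suppose instead that $stu=t's'u'$, with $s\in S_1$, $t'\in T_1$ and the other entries in $A$. Commuting those four entries gives
$$(ss'^{-1})(uu'^{-1})(tt'^{-1})=1.$$
This is impossible because $s\ne s'$, so (5) holds.

Translating a set on the right by an element outside $A$ exchanges the sizes of its two parts. We thus obtain eight versions of (5), and each product $|S_i||T_j||U_k|$ appears in three of them. Their sum is $3|S||T||U|\le8|A|$. ∎

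## 4.2 Allowing Aliasing

**Theorem 4.2.** *As $n\to\infty$,*
$$\beta(D_{2n})=(8/3-o(1))\,n,\qquad\varphi(D_{2n})=(8-o(1))\,n.$$
*No triple with the triple product property in a dihedral group beats the sum of the cubes. For all sufficiently large $n$, some correct pattern in $D_{2n}$ does.*

*Proof.* Theorem 4.1 gives $\beta(D_{2n})\le8n/3$. The three subgroups of order two in $D_6$ have the triple product property, so Lemma 2.8 gives $\beta(D_{2n})\ge8(n/3-3)$. An asymptotically equal lower bound appears in [4].

Lemma 2.6 and Theorem 3.1 give $\varphi(D_{2n})\le8n$. For the lower bound, fix an odd $h\ge5$. The commutator subgroup of $D_{2h}$ has order $h$, so $\mu(D_{2h})=8(h-2)$ by Theorem 3.2.

Choose $r$ with $\binom r{\lfloor r/2\rfloor}\ge8(h-2)$. Then choose distinct primes $p_1,\dots,p_{2r}>h$ with $\prod_i(1-1/p_i)\ge1-1/h$, and put $m=hp_1\cdots p_{2r}$. By the Chinese remainder theorem,
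$$D_{2m}\cong(C_{p_1}\times\dots\times C_{p_{2r}})\rtimes D_{2h},$$
with each $C_{p_i}$ normal. Theorem 2.7 gives
$$\varphi(D_{2m})\ge8m(1-2/h)(1-1/h).$$
By Lemma 2.8 with $H=C_2$,
$$\liminf_{n\to\infty}\varphi(D_{2n})/n\ge8(1-2/h)(1-1/h).$$
Now let $h\to\infty$.

Finally, $\Sigma_3(D_{2n})$ is $4n-2$ for odd $n$ and $4n-4$ for even $n$. This is at least $8n/3$ when $n\ge3$, and it is less than $\varphi(D_{2n})$ when $n$ is large. The groups with $n\le2$ are abelian, so they do not beat the sum of the cubes either. ∎

**Example 4.3.** Take $h=9$, $r=8$, and the sixteen primes from $19$ to $83$. Here $\mu(D_{18})=56\le\binom84$ and $\prod_i(1-1/p_i)>0.68$. For the resulting $m$,
$$\varphi(D_{2m})>4.2\,m>\Sigma_3(D_{2m}).$$

## 4.3 Other Faithful Actions

The factor of three is not confined to groups with an abelian subgroup of index two.

**Theorem 4.4.** *Fix a group $K$ of order $v\ge2$ acting faithfully on an abelian group $B$. Let $G_k=B^k\rtimes K$, with the diagonal action. Then*
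$$\varphi(G_k)/|G_k|\to v^2\quad\text{as }k\to\infty.$$
*If some nonidentity element of $K$ acts by inversion, then $\beta(G_k)/|G_k|\le v^2/3$ for every $k\ge1$.*

*Proof.* Lemma 2.6 and Theorem 3.1 give $\varphi(G_k)\le v^2|G_k|$. By faithfulness, the fixed subgroup in $B^j$ of each nonidentity element of $K$ has index at least $2^j$. Theorem 3.1 therefore shows that $\mu(G_j)/|G_j|\to v^2$.

Fix $j$, and choose $r$ large enough to apply Theorem 2.7 with $H=G_j$. Divide the other $k-j$ copies of $B$ as evenly as possible among $N_1,\dots,N_{2r}$. As $k\to\infty$, each $|N_p|$ tends to infinity. Hence
$$\liminf_{k\to\infty}\varphi(G_k)/|G_k|\ge\mu(G_j)/|G_j|,$$
and letting $j\to\infty$ proves the limit.

If $\iota\ne1$ acts by inversion, it has order two, and $D=B^k\rtimes\langle\iota\rangle$ has index $v/2$. Following Neumann [9], split each set of a triple along the right cosets of $D$ and translate the pieces into $D$. Theorem 4.1 gives
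$$\beta(G_k)\le(v/2)^3\beta(D)\le(v/2)^3\cdot\tfrac83|B|^k=\tfrac13v^2|G_k|.\qquad∎$$

# 5 The Capacities of Extraspecial 2-Groups

A different obstruction separates the two capacities in a second family.

Let $E$ be extraspecial of order $2^{2n+1}$, with center $E'=\{1,z\}$. Squaring defines a quadratic form $\theta$ on $V=E/E'\cong\mathbb F_2^{2n}$. Its polar form $\langle\cdot,\cdot\rangle$ is given by the commutator and is nondegenerate. Let $\nu$ be the largest dimension of a subspace on which $\theta$ vanishes. Then $\nu$ is $n$ or $n-1$, and $\nu=0$ for $Q_8$.

The rank argument below adapts the classical bound on pairwise noncommuting subsets of $E$, attributed to Isaacs (see [1]).

**Theorem 5.1.** *We have $\mu(E)=(n+1)|E|$. For fixed $E$, the groups $G=E\times C_2^k$ satisfy*
$$\frac{\varphi(G)}{|G|}\to n+1\quad\text{as }k\to\infty,\qquad\frac{\beta(G)}{|G|}\le\frac{\nu+2}2\quad\text{for every }k\ge0.$$

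*Proof.* We work in $G$ and use a bar for the image in $V$. Since $G'=\{1,z\}$, there are $|G|/2$ fibers. Fix one, with representative $w\in G$.

For a list of quadruples in this fiber, write $a_ic_i=z^{g_i}w$ and $b_id_i=z^{h_i}w^{-1}$, with $g_i,h_i\in\mathbb F_2$. Conversely, any $b_i,c_i,g_i,h_i$ determine $a_i$ and $d_i$ by these formulas. Commuting $b_j$ past $c_i$ gives
$$a_ib_jc_id_j=z^{F_{ij}},\qquad F_{ij}=g_i+h_j+\langle\bar c_i,\bar b_j\rangle.$$
So the list is a matching exactly when $(1+F_{ij})$ is an identity matrix.

Suppose that the vectors $\bar c_i+\bar c_1$ span a space of dimension $e$. The decomposition
$$1+F_{ij}=(1+g_i)+\bigl(h_j+\langle\bar c_1,\bar b_j\rangle\bigr)+\langle\bar c_i+\bar c_1,\bar b_j\rangle$$
shows that this matrix has rank at most $e+2$. A matching in one fiber therefore has length at most $e+2\le2n+2$.

This length is attained. Consider the matrix of size $2n+1$ with zeros on the diagonal and ones elsewhere. Its rows sum to zero, so its rank is at most $2n$. By nondegeneracy it equals $(\langle\bar c_i,\bar b_j\rangle)$ for suitable vectors in $V$. Set $g_i=h_i=1$ for these $2n+1$ indices, and add one more index with $\bar b=\bar c=0$ and $g=h=0$. The result is a matching of length $2n+2$.

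Taking $k=0$ gives $\mu(E)=(n+1)|E|$, and the limit follows from Theorem 2.9.

Now let $S,T,U\subseteq G$ have the triple product property, and form the matching of Lemma 2.6, in which $c=u^{-1}$. Take distinct terms $(s,t,u)$ and $(s',t',u')$ in one fiber, and put
$$q_1=s's^{-1},\qquad q_2=tt'^{-1},\qquad q_3=u'u^{-1}.$$
The product $q_1q_2q_3$ is conjugate to the interleaved product of the two quadruples, so it equals $z$. Since $q_3^{-1}$ also lies in $Q(U)$, the triple product property gives
$$1\ne q_1q_2q_3^{-1}=zq_3^{-2}.$$
Every square in $G$ is $1$ or $z$, so $q_3^2=1$.

Thus $\theta(\bar c_i+\bar c_j)=0$ for all $i,j$ in the fiber. It follows that the vectors $\bar c_i+\bar c_1$ are zeros of $\theta$ and are pairwise orthogonal. So $\theta$ vanishes on their span, and $e\le\nu$. Each of the $|G|/2$ fibers contains at most $\nu+2$ terms. ∎

**Corollary 5.2.** *A correct pattern in $E\times A$ beats the sum of the cubes for some abelian $A$ if and only if $|E|$ is $8$ or $32$. No triple with the triple product property in any $E\times C_2^k$ does so. Moreover, $\beta(Q_8\times C_2^k)=|Q_8\times C_2^k|$ for every $k$.*

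*Proof.* The group $E$ has $2^{2n}$ linear characters and one irreducible character of degree $2^n$. Hence $\Sigma_3(E)=(2^n+1)|E|/2$. The first assertion follows from Theorems 2.9 and 5.1, since $2n+2>2^n+1$ exactly when $n\le2$. The second follows from $\nu+2\le n+2\le2^n+1$. For the third, use $\nu=0$ together with the triple $(G,\{1\},\{1\})$. ∎

# 6 Conclusion

Aliasing can make a group compute more than any of its triples with the triple product property. The gain tends to a factor of three in the dihedral groups and a factor of two in $Q_8\times C_2^k$. In both families it carries the large members past the sum of the cubes. For a fixed group with a large abelian direct factor added, the partial capacity is asymptotically determined by the matching number.

We do not know whether $\varphi(G)/\beta(G)$ is bounded over all finite groups. Both of our upper bounds on $\beta$ exploit the fact that quotient sets are closed under inversion, and they give only constant factors. It would also be useful to know whether some $H$ has $\sup_A\beta(H\times A)/|A|<\mu(H)$, where $A$ ranges over all abelian groups. Theorem 5.1 proves such a gap only when $A$ is restricted to elementary abelian 2-groups.
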